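\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\xb}{\pmb{x}}
\newcommand{\cb}{\pmb{c}}
\newcommand{\rb}{\pmb{r}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\As}{\mathsf{A}}
\newcommand{\Bs}{\mathsf{B}}
\newcommand{\Ds}{\mathsf{D}}
\newcommand{\cf}{\bar{\chi}_f}
\newcommand{\bst}{\beta_{\Bc}^{*}}

\begin{document}
\title{Index Codes with Minimum Locality for Any Number of Receivers, and the Rate--Locality Trade-off for Three Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{locality} of an index code measures how many codeword symbols a receiver reads for each message symbol it demands. Joy and Natarajan showed that clique covering has the optimal broadcast rate at locality one for unicast problems with at most three receivers. We extend this result in two directions, allowing non-linear codes and arbitrary, possibly overlapping, demand sets. First, for any number of receivers, the optimal rate at locality one is the fractional clique covering number of a graph defined on the demands. Second, for at most three receivers, we give the optimal rate in closed form for every choice of receiver localities. In particular, locality $4/3$ always suffices for three receivers to reach the unconstrained optimum. For $n$ receivers, our converse also shows that locality $r$ reduces the minimum-locality rate by a fraction of at most $n2^{n-1}(r-1)$. An exponential dependence on $n$ is necessary: for every constant factor, there are unicast problems, with exponentially many messages, in which locality $1+2^{-\Omega(n)}$ reduces the rate by that factor.
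\end{abstract}

\section{Introduction}\label{sec:intro}

In index coding, one transmitter serves several receivers over a noiseless broadcast link~\cite{BK,BBJK}. Each receiver already holds some of the messages and asks for some others. Coding across messages lets one transmission help several receivers, and thereby lowers the \emph{broadcast rate}, which is the codeword length divided by the message length.

A short codeword may force a receiver to read many more symbols than it demands. \emph{Locally decodable} index codes limit this overhead~\cite{HL,NKL}. The \emph{locality} of a receiver is the number of codeword symbols it reads per demanded symbol, and is at least one. Small locality is useful over fading channels~\cite{TKCR} and for privacy~\cite{KSCF}. The basic question is how the optimal rate depends on the permitted locality.

We study problems with $N$ messages $\xb_1,\dots,\xb_N$ and $n$ receivers $u_1,\dots,u_n$. Receiver $u_i$ demands the messages indexed by $W_i$ and knows those indexed by $K_i$, where $W_i\cap K_i=\phi$. The remaining indices $Y_i=[N]\setminus(W_i\cup K_i)$ form its \emph{interference}. A problem is \emph{unicast} if the sets $W_i$ partition $[N]$, and \emph{single unicast} if they are also singletons. Unless stated otherwise we make neither assumption, so groupcast problems are included.

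For single unicast problems, Natarajan, Krishnan and Lalitha~\cite{NKL} proved that fractional clique covering is optimal at locality one, extending a remark of Haviv and Langberg~\cite{HL} on scalar linear codes. The journal paper~\cite{NKLD} gives the full trade-off among linear codes for directed cycles, and among all codes for the directed $3$-cycle. Joy and Natarajan~\cite{JN} considered receivers with several demands. They proved that clique covering is optimal at locality one for unicast problems with at most three receivers, in a model with at most one message of each of the twelve possible types, and they left larger localities open. Without a locality constraint, the optimal rate of every three receiver problem was found by Unal and Wagner~\cite{UW}. To our knowledge, the minimum-locality rate of general problems was not known, and neither was the trade-off for general three receiver problems.

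In this paper we determine both, among all codes. Theorem~\ref{thm:any} shows that the optimal rate at locality one is always the fractional clique covering number of a \emph{demand graph}. For unicast problems this is the graph used in~\cite{NKL,JN}. Theorem~\ref{thm:three} shows that for three receivers with localities $r_1,r_2,r_3$ the optimal rate is
\[
\max\Big\{\mu,\ \gamma-\sum_{i=1}^3(r_i-1)|W_i|\Big\},
\]
where $\mu$ and $\gamma$ are explicit integers. This formula contains the main theorem of~\cite{JN}, the $3$-cycle trade-off of~\cite{NKLD} and the three receiver rate of~\cite{UW}. The converse in Theorem~\ref{thm:any} applies to all localities, with a loss exponential in $n$, and Theorem~\ref{thm:gap} shows that an exponential loss cannot be avoided.

The entropy arguments in~\cite{NKL,JN} show that certain pairs of receivers read disjoint parts of the codeword. With several demands per receiver, two receivers may conflict on some demands and still share symbols for others. We therefore bound how much any part of the codeword can depend on any set of messages, and deduce a Hall-type condition at each receiver. Section~\ref{sec:model} gives the model and Section~\ref{sec:prelim} the tools. The three results are proved in Sections~\ref{sec:any}--\ref{sec:gap}.

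\emph{Notation:} We write $[N]=\{1,\dots,N\}$ and $\phi$ for the empty set. The subvector of $\xb$ indexed by $S$ is $\xb_S$. The submatrix of $M$ with rows $A$ and columns $B$ is $M[A,B]$.

\section{System Model and Background}\label{sec:model}

\subsubsection*{Locality in index coding}

Fix a finite alphabet $\Ac$ with $|\Ac|\ge2$. A code for a problem $\Bc$ maps messages $\xb_j\in\Ac^m$ to a codeword $\cb\in\Ac^\ell$, and specifies sets $R_1,\dots,R_n\subseteq[\ell]$. It is \emph{valid} if $\xb_{W_i}$ is a function of $(\cb_{R_i},\xb_{K_i})$ for every $i$. Its rate is $\ell/m$.

\begin{definition}
Let $\rb=(r_1,\dots,r_n)$ with all $r_i\ge1$. Then $\bst(\rb)$ is the infimum of the rates of valid codes, of any message length $m$, with $|R_i|\le r_im|W_i|$ for all $i$. We write $\bst(r)$ when all $r_i$ equal $r$.
\end{definition}

We allow $W_i=\phi$, so problems with fewer than three receivers are included among those with three. We put
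\[
e_i=|R_i|-m|W_i|,\qquad \Delta(\rb)=\sum_{i\in[n]}(r_i-1)|W_i|.
\]
A code that meets the localities $\rb$ has $\sum_ie_i\le m\Delta(\rb)$. In all converses the messages are independent and uniform, and entropy is taken to the base $|\Ac|$.

\subsubsection*{The graph associated with a problem}

\begin{definition}
The \emph{demand graph} $\Gamma$ of $\Bc$ has vertex set $\Vc=\{(i,j): i\in[n],\,j\in W_i\}$. Vertices $(i,j)$ and $(i',j')$ are adjacent if $i\ne i'$, $j\notin Y_{i'}$ and $j'\notin Y_i$.
\end{definition}

In a unicast problem the vertices correspond to the messages, and two messages are adjacent when the receiver of each knows the other. So $\Gamma$ is then the underlying undirected side information graph $G_u$ of~\cite{JN}.

\subsubsection*{Graph-theoretic background}

Let $\alpha$, $\bar\chi$ and $\cf$ denote the independence, clique covering and fractional clique covering numbers. We use two standard facts~\cite{SU}. There are integers $\ell,m$ with $\ell/m=\cf(\Gamma)$ and a list of $\ell$ cliques that covers each vertex exactly $m$ times. Also, by linear programming duality, $\cf(\Gamma)$ is the largest total weight of a non-negative vertex weighting in which every clique has weight at most one.

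A graph is \emph{perfect} if $\alpha=\bar\chi$ for all its induced subgraphs.

\begin{theorem}[Lov\'asz~\cite{Lov}]\label{thm:lovasz}
Replace each vertex of a perfect graph by an independent set, possibly empty, and each edge by all edges between the two corresponding sets. The resulting graph is perfect.
\end{theorem}

\section{Technical Preliminaries}\label{sec:prelim}

\subsection{Dependence of Codeword Symbols on Messages}

Fix a valid code. For $A\subseteq[\ell]$ and $B\subseteq[N]$ define
\[
f(A,B)=H(\cb_A\,|\,\xb_{[N]\setminus B}).
\]
For a linear code this is the rank of a submatrix of the encoder. Part~\emph{(ii)} below is a quantitative form of~\cite[Lemma~4]{JN}.

\begin{lemma}\label{lem:f}
The function $f$ has the following properties.
\begin{enumerate}
\item[(i)] It is non-decreasing in each argument, $0\le f(A,B)\le|A|$, and $f(A,\phi)=0$.
\item[(ii)] $f(A\cup A',B)\le f(A,B)+f(A',B)$ and $f(A,B\cup B')\le f(A,B)+f(A,B')$.
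\item[(iii)] $f(R_i,Y_i)\le e_i$ for every $i$.
\item[(iv)] $f(R_i,S)\ge m|S|$ for every $S\subseteq W_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part \emph{(i)} and the first inequality in \emph{(ii)} are basic properties of entropy. For the second inequality we may assume, by \emph{(i)}, that $B\cap B'=\phi$. Let $Z=\xb_{[N]\setminus(B\cup B')}$. Since $\xb_B,\xb_{B'},Z$ are independent,
\begin{align*}
H(\cb_A|Z)&=H(\cb_A|Z,\xb_{B'})+I(\cb_A;\xb_{B'}|Z)\\
&\le f(A,B)+I(\cb_A;\xb_{B'}|Z,\xb_B)\\
&\le f(A,B)+f(A,B').
\end{align*}

\emph{(iii)} Decodability gives $I(\cb_{R_i};\xb_{W_i}|\xb_{K_i})=m|W_i|$. Hence $f(R_i,Y_i)=H(\cb_{R_i}|\xb_{K_i})-m|W_i|\le e_i$.

\emph{(iv)} As $K_i\subseteq[N]\setminus S$, the pair $(\cb_{R_i},\xb_{[N]\setminus S})$ determines $\xb_S$. Hence $f(R_i,S)\ge H(\xb_S|\xb_{[N]\setminus S})=m|S|$.
\end{proof}

Next we bound $f$ on a rectangle that is covered by other, possibly overlapping, rectangles. Here $f$ plays the role that rank plays in Razborov's bound on monotone formulas~\cite{Raz}.

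\begin{lemma}\label{lem:cover}
If $D\times S\subseteq\bigcup_{t=1}^q(A_t\times B_t)$ with $q\ge1$, then
\[
f(D,S)\le\frac{2^q-1}{q}\sum_{t=1}^qf(A_t,B_t).
\]
\end{lemma}
\begin{proof}
We show by induction on $q\ge0$ that
\begin{equation}\label{eq:cover}
f(D,S)\le\sum_{t=1}^q2^{t-1}f(A_t,B_t).
\end{equation}
If $q=0$, then $D$ or $S$ is empty and $f(D,S)=0$. Otherwise Lemma~\ref{lem:f} gives
\[
f(D,S)\le f(A_1,B_1)+f(D\cap A_1,S\setminus B_1)+f(D\setminus A_1,S).
\]
The last two rectangles avoid $A_1\times B_1$, so each is covered by the other $q-1$ rectangles. Each therefore contributes at most $\sum_{t\ge2}2^{t-2}f(A_t,B_t)$, which proves~\eqref{eq:cover}. Now average~\eqref{eq:cover} over all orderings of the $q$ rectangles.
\end{proof}

\subsection{The Associated Unicast Problem}

Given $\Bc$, let $\hat\Bc$ be the unicast problem with the same receivers and one independent message $\hat\xb_{(i,j)}$ for each $(i,j)\in\Vc$. In $\hat\Bc$, receiver $u_i$ demands $\hat\xb_{(i,j)}$ for $j\in W_i$, and knows $\hat\xb_{(t,j)}$ whenever $t\ne i$ and $j\notin Y_i$. The demand graph of $\hat\Bc$ is again $\Gamma$.

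Call a code \emph{additive} if each codeword symbol is an integer linear form in the message symbols, and each demanded symbol is an integer combination of the symbols read or known by its receiver. We transfer such codes from $\hat\Bc$ to $\Bc$ by choosing generic coefficients, as in algebraic network coding~\cite{KM}. A different reduction from groupcast to unicast problems appears in~\cite{MCJ}.

\begin{lemma}\label{lem:transfer}
If $\hat\Bc$ has an additive code, then $\Bc$ has a valid code over $\Ac$ with the same rate and the same ratios $|R_i|/m$.
\end{lemma}
\begin{proof}
Let $m$ be the message length of the additive code. First take $\xb_j\in\Fb^m$, where $\Fb$ is a finite field with $|\Fb|>m|\Vc|$. Apply the additive encoder to $\hat\xb_{(t,j)}=\lambda_t\xb_j$, with $\lambda_1,\dots,\lambda_n\in\Fb$ to be chosen.

From $\cb_{R_i}$, receiver $u_i$ can compute $\lambda_i\xb_{W_i}$ plus a fixed linear function of the vectors $\lambda_t\xb_j$ with $t\ne i$ and $j\in W_i\cup K_i$. Removing the terms with $j\in K_i$ leaves
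\[
\Big(\lambda_iI+\sum_{t\ne i}\lambda_tT_{it}\Big)\xb_{W_i},
\]
where the square matrices $T_{it}$ do not depend on $\lambda_1,\dots,\lambda_n$. The determinant of the matrix in parentheses is monic in $\lambda_i$ and has total degree $m|W_i|$. The product of these determinants is thus a non-zero polynomial of degree $m|\Vc|<|\Fb|$, so it is non-zero at some point of $\Fb^n$. With this choice every receiver decodes.

For general $\Ac$, choose $s$ with $2^s>m|\Vc|$. By factoring $|\Ac|^s$ into powers of distinct primes, identify $\Ac^s$ with a product of finite fields, each of size at least $2^s$. Run the above code in every factor. This multiplies $m$, $\ell$ and each $|R_i|$ by $s$.
\end{proof}

\subsection{Demand Graphs of Three Receiver Problems}\label{sec:classes}

Let $n=3$. With $(i,j,k)$ ranging over the permutations of $(1,2,3)$, define
\begin{align}
\mu&=\max\big(|W_i|+|W_j\cap Y_i|+|W_k\cap Y_i\cap Y_j|\big),\label{eq:mu}\\
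\gamma&=\max\big(|W_j\cap Y_i|+|W_k\cap Y_j|+|W_i\cap Y_k|\big).\label{eq:gamma}
\end{align}
Following~\cite{JN}, split the vertices $(i,p)$ of receiver $u_i$ into four classes. The class $\As_i$ has $p\in Y_j\cap Y_k$, the class $\Bs_{ij}$ has $p\in Y_k\setminus Y_j$, the class $\Bs_{ik}$ has $p\in Y_j\setminus Y_k$, and the class $\Ds_i$ has $p\notin Y_j\cup Y_k$. The edges between vertices of $u_i$ and $u_j$ are exactly those joining $\Ds_i\cup\Bs_{ij}$ to $\Ds_j\cup\Bs_{ji}$. Put $a=\sum_i|\As_i|$, $b_{ij}=|\Bs_{ij}|$ and $d_i=|\Ds_i|$. Then
\begin{align}
\mu&=a+\max\,(d_i+b_{ij}+b_{ik}+b_{jk}),\label{eq:mu2}\\
\gamma&=a+\max\,(b_{ij}+b_{jk}+b_{ki}).\label{eq:gamma2}
\end{align}

\begin{lemma}\label{lem:perfect}
If $n=3$, then $\cf(\Gamma)=\bar\chi(\Gamma)=\max\{\mu,\gamma\}$.
\end{lemma}
\begin{proof}
When each of the twelve classes has one vertex, $\Gamma$ is the graph $G_u^*$ of~\cite{JN}, which is perfect~\cite[Theorem~3]{JN}. By Theorem~\ref{thm:lovasz}, $\Gamma$ is perfect for all class sizes. Since $\alpha\le\cf\le\bar\chi$, it remains to compute $\alpha(\Gamma)$.

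Each expression in~\eqref{eq:mu2} and~\eqref{eq:gamma2} counts an independent union of classes. Conversely, an independent set meets at most one of $\Bs_{ij},\Bs_{ji}$ for each pair $\{i,j\}$. If it meets some $\Ds_i$, it also avoids $\Ds_j,\Ds_k,\Bs_{ji},\Bs_{ki}$, so its size is at most $\mu$. If it meets no $\Ds_i$, choose a tournament on $[3]$ that has the arc $i\to j$ whenever the set meets $\Bs_{ij}$. The size of the set is at most $\mu$ if this tournament is transitive, and at most $\gamma$ if it is cyclic.
\end{proof}

\section{Optimal Minimum-Locality Index Codes for Any Number of Receivers}\label{sec:any}

\begin{theorem}\label{thm:any}
Every index coding problem $\Bc$ with demand graph $\Gamma$ satisfies
\[
\bst(1)=\cf(\Gamma).
\]
More generally, if $\Bc$ has $n$ receivers, then for all localities $\rb$,
\begin{equation}\label{eq:stable}
\cf(\Gamma)-(2^{n-1}-1)\Delta(\rb)\le\bst(\rb)\le\cf(\Gamma).
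\end{equation}
\end{theorem}

By Lemma~\ref{lem:perfect}, this contains~\cite[Theorem~6]{JN}. In general $\cf$ cannot be replaced by $\bar\chi$, as the pentagon shows.

For unicast problems, the theorem says that splitting each receiver into single-demand receivers costs nothing at locality one. This fails when demands overlap. Suppose each of three receivers knows a different one of three messages and demands the other two. Then $\Gamma$ is the complete tripartite graph with parts of size two, and the rate is $2$. After splitting, $\Gamma$ is a $6$-cycle and the rate is $3$.

\subsection{Proof of achievability for Theorem~\ref{thm:any}}

Take $\ell$ cliques that cover each vertex of $\Gamma$ exactly $m$ times, with $\ell/m=\cf(\Gamma)$. In $\hat\Bc$, assign the $m$ symbols of each message to the $m$ cliques containing it, and transmit the sum of the symbols assigned to each clique. Receiver $u_i$ reads the $m|W_i|$ sums that contain one of its symbols. It knows all other terms of these sums. This is the usual fractional clique covering code. It is additive, so Lemma~\ref{lem:transfer} gives $\bst(\rb)\le\bst(1)\le\cf(\Gamma)$.

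\subsection{Proof of converse for Theorem~\ref{thm:any}}

Consider a valid code that meets the localities $\rb$. If $n=1$, then $\ell\ge m|W_1|=m\cf(\Gamma)$, so let $n\ge2$. For $(i,j)\in\Vc$ define
\[
C_{ij}=R_i\setminus\bigcup_{t:\,j\in Y_t}R_t .
\]
These are the positions read by $u_i$ and by no receiver for which $\xb_j$ is interference.

We first show that the sets $C_{ij}$, $j\in W_i$, nearly satisfy Hall's condition. Let $S\subseteq W_i$ and $D=R_i\setminus\bigcup_{j\in S}C_{ij}$. For every $k\in D$ and $j\in S$ there is a $t$ with $k\in R_t$ and $j\in Y_t$. Here $t\ne i$, since $j\in W_i$. So $D\times S$ is covered by the $n-1$ rectangles $R_t\times Y_t$, $t\ne i$. By Lemma~\ref{lem:cover} and Lemma~\ref{lem:f}\emph{(iii)},
\[
f(D,S)\le E_i,\quad\text{where}\quad E_i=\frac{2^{n-1}-1}{n-1}\sum_{t\ne i}e_t .
\]
The other parts of Lemma~\ref{lem:f} now give
\begin{equation}\label{eq:hall}
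m|S|\le f(R_i,S)\le\Big|\bigcup_{j\in S}C_{ij}\Big|+E_i .
\end{equation}

Choose vertex weights $w_{ij}\in[0,1]$ with total $\cf(\Gamma)$ such that every clique has weight at most one. For $i\in[n]$ and $k\in[\ell]$ let
\[
z_{ik}=\max\{w_{ij}: j\in W_i,\ k\in C_{ij}\},
\]
with $z_{ik}=0$ if there is no such $j$. For $\theta\in[0,1]$, apply~\eqref{eq:hall} to $S=\{j\in W_i:w_{ij}>\theta\}$. The union in~\eqref{eq:hall} is then $\{k:z_{ik}>\theta\}$. Integrating over $\theta$ gives
\begin{equation}\label{eq:weighted}
m\sum_{j\in W_i}w_{ij}\le\sum_{k\in[\ell]}z_{ik}+E_i .
\end{equation}

Fix a position $k$, and suppose $k\in C_{ij}\cap C_{i'j'}$ with $i\ne i'$. Since $k\in R_{i'}$, the definition of $C_{ij}$ forces $j\notin Y_{i'}$. Likewise $j'\notin Y_i$. Hence $(i,j)$ and $(i',j')$ are adjacent. Choosing one maximizing vertex for each $i$ with $z_{ik}>0$ therefore yields a clique, and so $\sum_iz_{ik}\le1$. Summing~\eqref{eq:weighted} over $i$, we obtain
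\[
m\cf(\Gamma)\le\ell+(2^{n-1}-1)\sum_{t\in[n]}e_t .
\]
Since $\sum_te_t\le m\Delta(\rb)$, this proves~\eqref{eq:stable}.\hfill$\square$

\begin{corollary}\label{cor:stable}
For every problem with $n$ receivers and every $r\ge1$,
\[
\bst(r)\ge\big(1-n2^{n-1}(r-1)\big)\,\bst(1).
\]
In particular, $\bst$ is continuous at $r=1$.
\end{corollary}
\begin{proof}
The vertices of one receiver are independent in $\Gamma$, so $|W_i|\le\cf(\Gamma)$. Thus $\Delta(\rb)\le n(r-1)\cf(\Gamma)$ in~\eqref{eq:stable}.
\end{proof}

\section{Optimal Index Codes for Three or Fewer Receivers at Every Locality}\label{sec:three}

\begin{theorem}\label{thm:three}
Let $\Bc$ be any index coding problem with three receivers, and let $\mu,\gamma$ be as in~\eqref{eq:mu} and~\eqref{eq:gamma}. For all $r_1,r_2,r_3\ge1$,
\[
\bst(\rb)=\max\Big\{\mu,\ \gamma-\sum_{i=1}^3(r_i-1)|W_i|\Big\}.
\]
\end{theorem}

Thus each additional symbol read saves one transmission until the rate reaches $\mu$, and it does not matter which receiver reads it. The directed $3$-cycle has $\mu=2$ and $\gamma=3$, which gives the function $\max\{2,6-3r\}$ of~\cite{NKLD}.

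\subsection{Proof of achievability for Theorem~\ref{thm:three}}

If $\gamma\le\mu$, Lemma~\ref{lem:perfect} and Theorem~\ref{thm:any} give rate $\mu$ at locality one. So assume $\delta=\gamma-\mu>0$, and label the receivers so that $\gamma=a+b_{12}+b_{23}+b_{31}$. By Lemma~\ref{lem:transfer} it suffices to construct additive codes for $\hat\Bc$.

Let $(i,j,k)$ be a cyclic shift of $(1,2,3)$. By~\eqref{eq:mu2} we have $a+d_i+b_{ij}+b_{ik}+b_{jk}\le\gamma-\delta$, that is,
\begin{equation}\label{eq:slack}
b_{ki}\ge d_i+b_{ik}+\delta .
\end{equation}
Reserve $\delta$ vertices of $\Bs_{ki}$. By~\eqref{eq:slack}, the vertices of $\Ds_i\cup\Bs_{ik}$ can be paired with distinct unreserved vertices of $\Bs_{ki}$. Each pair is an edge of $\Gamma$. Do this for all three cyclic shifts, and leave the other unreserved vertices as singletons. Every pair or singleton contains exactly one vertex of $\As_1\cup\As_2\cup\As_3\cup\Bs_{12}\cup\Bs_{23}\cup\Bs_{31}$. So the unreserved vertices are partitioned into $\gamma-3\delta$ cliques. Sending the sum of the messages in each clique takes $m(\gamma-3\delta)$ symbols, with one symbol read per symbol decoded.

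The reserved messages form $m\delta$ triples of symbols $(s_1,s_2,s_3)$, taken from $\Bs_{12}$, $\Bs_{23}$ and $\Bs_{31}$ respectively. Receiver $u_i$ demands $s_i$ and knows $s_{i-1}$, with indices modulo $3$. A triple can be sent uncoded, using three symbols. Alternatively, we can use the standard cycle code, as in~\cite{NKLD}. The differences $s_1-s_3$, $s_2-s_1$, $s_3-s_2$ sum to zero, so for any chosen $i$ we may omit $s_i-s_{i-1}$ and send the other two. Then $u_i$ reads two symbols and the other receivers read one each.

Choose real numbers $0\le\tau_i\le(r_i-1)|W_i|$ with $\sum_i\tau_i=\min\{\delta,\Delta(\rb)\}$. For each $i$, encode $\lfloor m\tau_i\rfloor$ triples with the cycle code in which $u_i$ reads two symbols. Send the remaining triples uncoded. This additive code has
\[
|R_i|=m|W_i|+\lfloor m\tau_i\rfloor,\qquad \ell=m\gamma-\sum_i\lfloor m\tau_i\rfloor .
\]
It meets the localities $\rb$, and its rate tends to $\max\{\mu,\gamma-\Delta(\rb)\}$ as $m\to\infty$.

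\subsection{Proof of converse for Theorem~\ref{thm:three}}

Consider a valid code that meets $\rb$, and any permutation $(i,j,k)$.

The bound $\ell\ge m\mu$ is the known one~\cite{BBJK,UW}. Let $S$ be the union of the disjoint sets $W_i$, $W_j\cap Y_i$ and $W_k\cap Y_i\cap Y_j$. Then $K_i$ avoids $S$, $K_j$ meets only the first of these sets, and $K_k$ meets only the first two. Given $\cb$ and $\xb_{[N]\setminus S}$, we can therefore run the decoders of $u_i,u_j,u_k$ in turn and recover $\xb_S$. Hence $\ell\ge m|S|$.

For the other bound, Lemma~\ref{lem:f} gives
\begin{align*}
m|W_j\cap Y_i|&\le f(R_j,W_j\cap Y_i)\\
&\le f(R_j\setminus R_i,Y_i)+f(R_i,Y_i)\\
&\le|R_j\setminus R_i|+e_i .
\end{align*}
Add this to the same inequality for the pairs $(j,k)$ and $(k,i)$. The sets $R_j\setminus R_i$, $R_k\setminus R_j$ and $R_i\setminus R_k$ are pairwise disjoint subsets of $[\ell]$. For a permutation attaining~\eqref{eq:gamma} we get
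\[
m\gamma\le\ell+e_1+e_2+e_3\le\ell+m\Delta(\rb),
\]
as required.\hfill$\square$

\begin{corollary}
For a three receiver problem with at least one demand, the least $r$ with $\bst(r)=\mu$ is
\[
1+\frac{\max\{\gamma-\mu,0\}}{|W_1|+|W_2|+|W_3|},
\]
and this is at most $4/3$.
\end{corollary}
\begin{proof}
The value follows from Theorem~\ref{thm:three}. If $\gamma>\mu$, then~\eqref{eq:slack} gives $\gamma-\mu\le|W_k|$ for every $k$.
\end{proof}

\section{Localities Close to One for Many Receivers}\label{sec:gap}

By Corollary~\ref{cor:stable}, locality $1+2^{-(1+\epsilon)n}$, for fixed $\epsilon>0$, saves only a vanishing fraction of the rate. We now show that the exponent has the right order. Consequently the factor $2^{n-1}-1$ in~\eqref{eq:stable} cannot be replaced by $2^{o(n)}$, even for unicast problems.

\begin{theorem}\label{thm:gap}
For every $\Lambda>1$ there is an $\epsilon>0$ such that, for all sufficiently large $n$, some unicast problem $\Bc$ with at most $n$ receivers and $2^{\Theta(n)}$ messages satisfies
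\[
\bst(1)\ge\Lambda\,\bst(1+2^{-\epsilon n}).
\]
\end{theorem}

The encoder will use a matrix of large rank that is covered by few rectangles of much smaller rank. Such matrices underlie Razborov's rank method~\cite{Raz}. Exponential rank gaps were obtained in~\cite{RPRC}, and in the strongest form by Pitassi and Robere~\cite{PR}, using Sherstov's pattern matrices~\cite{She}. Our matrix follows their approach. We give a direct proof because we also need each entry to lie in most of the rectangles that meet its row.

Fix an integer $\kappa$ with $2^\kappa\ge5\Lambda$. All constants below depend only on $\kappa$.

\subsection{A matrix with low-rank rectangles}

We begin with standard properties of random parity equations, of the kind used in~\cite{Gri,Sch}.

\begin{lemma}\label{lem:xor}
There is an $\eta>0$ such that, for all large $d$, there is a system of linear equations in $d$ variables over $\Fb_2$, arranged in $g=3\cdot2^\kappa d$ blocks of $\kappa$ equations, with these properties.
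\begin{enumerate}
\item[(i)] Every assignment satisfies at most $6d$ blocks completely.
\item[(ii)] For every set $U$ of at most $\eta d$ equations, at least $|U|$ variables occur in exactly one equation of $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the equations independently. Each sets the sum of five distinct uniformly random variables equal to a uniformly random bit.

For a fixed assignment, the number of satisfied blocks is binomial with mean $3d$. By the Chernoff bound it exceeds $6d$ with probability at most $\mathrm{e}^{-d}$. So \emph{(i)} fails with probability at most $(2/\mathrm{e})^d$.

Let $\eta=1/(108\,\mathrm{e}^4\kappa2^\kappa)$. A set of $u$ equations that violates \emph{(ii)} involves fewer than $(5u+u)/2=3u$ variables. For $1\le u\le\eta d$, such a set exists with probability at most
\[
\binom{\kappa g}{u}\binom{d}{3u}\Big(\frac{3u}{d}\Big)^{5u}\le\Big(27\,\mathrm{e}^4\kappa2^\kappa\frac ud\Big)^u\le4^{-u}.
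\]
So \emph{(ii)} fails with probability at most $1/3$.
\end{proof}

Fix such a system. Put $h=\lfloor\eta d\rfloor$ and $L=\lceil4^{2/\eta}\rceil$, so that $L^h\ge4^d$ for large $d$. For an equation $q$ and $\xi\in\Fb_2^d$, let $\psi_q(\xi)\in\Fb_3$ be $1$ if $\xi$ satisfies $q$ and $-1$ otherwise. Define
\[
P(\xi)=(-1)^{\xi_1+\dots+\xi_d}\sum_{|U|\le h}\ \prod_{q\in U}\psi_q(\xi)\ \in\Fb_3,
\]
where $U$ ranges over sets of equations. Our matrix $M$ has rows $\pi\in[L]^d$, columns $y\in\Fb_2^{[d]\times[L]}$, and entries
\[
M[\pi,y]=P(y_\pi),\qquad y_\pi=(y_{1,\pi_1},\dots,y_{d,\pi_d}).
\]

Let $Q_s$ be the set of variables in block $s$, so $|Q_s|\le5\kappa$. Let $\mathcal T$ be the set of pairs $t=(s,\sigma)$ with $s\in[g]$ and $\sigma\in[L]^{Q_s}$. For such a pair, let $A_t$ be the set of rows that agree with $\sigma$ on $Q_s$. Let $B_t$ be the set of columns $y$ for which the values $(y_{v,\sigma_v})_{v\in Q_s}$ violate some equation of block $s$. Then
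\begin{equation}\label{eq:sizes}
|\mathcal T|\le gL^{5\kappa},\quad |A_t|\ge L^{d-5\kappa},\quad \sum_{t\in\mathcal T}|A_t|=gL^d .
\end{equation}

\begin{lemma}\label{lem:matrix}
The rows of $M$ are linearly independent over $\Fb_3$, and each $M[A_t,B_t]$ has rank at most $\rho=\kappa2^{-d}L^d$.
\end{lemma}
\begin{proof}
View row $\pi$ as a function of $y$. The term of $U$ equals
\begin{equation}\label{eq:char}
\pm\prod_{v\in I(U)}(-1)^{y_{v,\pi_v}},
\end{equation}
where the sign depends only on $U$, and $I(U)$ is the set of variables occurring in an even number (possibly zero) of equations of $U$. By Lemma~\ref{lem:xor}\emph{(ii)}, $|I(U)|\le d-|U|$. So $U=\phi$ contributes a character involving $d$ coordinates of $y$, and this character occurs in no other term of any row. Distinct $\pm1$-valued characters are linearly independent over $\Fb_3$. Hence the rows are independent.

Now let $t=(s,\sigma)$, and let $q$ be an equation of block $s$. Consider the columns in $B_t$ that violate $q$. For these columns and all $\pi\in A_t$ we have $\psi_q(y_\pi)=-1$. The terms of $U$ and $U\cup\{q\}$ then cancel whenever $q\notin U$ and $|U|<h$, so only terms with $|U|=h$ survive. On these columns, every row in $A_t$ thus lies in the span of the characters of the form~\eqref{eq:char} with at most $d-h$ factors. There are at most $2^dL^{d-h}\le2^{-d}L^d$ such characters. Summing over the $\kappa$ equations of the block gives the rank bound.
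\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

\subsubsection*{The problem}
There is one receiver $u_t$ for each $t\in\mathcal T$. Using Lemma~\ref{lem:matrix}, choose a set $J_t$ of $|A_t|$ columns such that $M[A_t,J_t]$ is invertible. Receiver $u_t$ demands its own messages $x_{t,y}$, $y\in J_t$. For $t'\ne t$, receiver $u_{t'}$ knows $x_{t,y}$ exactly when $A_t\cap A_{t'}\ne\phi$ and $y\notin B_{t'}$. By~\eqref{eq:sizes}, this unicast problem has $gL^d$ messages.

\subsubsection*{Locality one}
We bound the size of a clique by a number of simultaneously satisfied blocks, in the manner of~\cite{FGLSS}. The messages of a clique of $\Gamma$ belong to distinct receivers, which form a set $T\subseteq\mathcal T$. The sets $A_t$, $t\in T$, intersect pairwise. So the corresponding partial maps $\sigma$ agree on their common variables, and extend to a common row $\pi$. In particular, the members of $T$ have distinct blocks.

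Let $x_{t,y}$ be one message of the clique. For every other $t'\in T$ we have $y\notin B_{t'}$, so $y_\pi$ satisfies the block of $t'$. Lemma~\ref{lem:xor}\emph{(i)} gives $|T|\le6d+1\le7d$. By Theorem~\ref{thm:any},
\begin{equation}\label{eq:gaplower}
\bst(1)=\cf(\Gamma)\ge\frac{gL^d}{7d}=\frac37\,2^\kappa L^d\ge2\Lambda L^d .
\end{equation}

\subsubsection*{Locality slightly above one}
Take scalar messages over $\Fb_3$, and transmit
\[
c_\pi=\sum_{t:\,\pi\in A_t}\ \sum_{y\in J_t}M[\pi,y]\,x_{t,y},\qquad \pi\in[L]^d .
\]
Receiver $u_{t'}$ reads $c_\pi$ for $\pi\in A_{t'}$, and subtracts the terms it knows. The remaining contribution of each $t\ne t'$ lies in the positions $A_t\cap A_{t'}$, where it equals
\[
M[A_t\cap A_{t'},\,J_t\cap B_{t'}]\ (x_{t,y})_{y\in J_t\cap B_{t'}} .
\]
This matrix is a submatrix of $M[A_{t'},B_{t'}]$, so the vector is determined by a fixed set of at most $\rho$ of its entries. Append these entries to the codeword, for every pair $t\neq t'$, and let $u_{t'}$ read them. Then $u_{t'}$ can cancel all interference and invert $M[A_{t'},J_{t'}]$.

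This code has rate at most $L^d+|\mathcal T|^2\rho$. By~\eqref{eq:sizes}, every receiver has locality at most $1+|\mathcal T|\kappa L^{5\kappa}2^{-d}$. Since $|\mathcal T|=O(d)$, for large $d$ the rate is strictly below $2L^d$ and the localities are strictly below $1+2^{-d/2}$.

To pass to the alphabet $\Ac$, embed $\Ac^m$ in $\Fb_3^{m'}$ with $m'=\lceil m\log_3|\Ac|\rceil$, and apply the code coordinatewise. Represent each resulting vector in $\Fb_3^{m'}$ separately by $m+O(1)$ symbols of $\Ac$. For large $m$ both strict inequalities persist. Together with~\eqref{eq:gaplower}, this gives
\[
\bst(1)\ge\Lambda\,\bst(1+2^{-d/2}).
\]
Finally, put $C=3\cdot2^\kappa L^{5\kappa}$ and $d=\lfloor n/C\rfloor$. Then $|\mathcal T|\le n$, and $d/2\ge n/(4C)$ for large $n$. As $\bst$ is non-increasing, the theorem holds with $\epsilon=1/(4C)$.\hfill$\square$

\section{Conclusion}

We determined the optimal rate at locality one for every index coding problem, and the whole rate--locality trade-off for every problem with at most three receivers. We also showed that the worst-case relative slope of the trade-off at locality one is exponential in the number of receivers. The base of this exponential, and the full trade-off for four receivers, are not settled here.

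\begin{thebibliography}{99}
\bibitem{BK} Y.~Birk and T.~Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.
\bibitem{BBJK} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{HL} I.~Haviv and M.~Langberg, ``On linear index coding for random graphs,'' in \emph{Proc. IEEE ISIT}, 2012.
\bibitem{NKL} L.~Natarajan, P.~Krishnan, and V.~Lalitha, ``On locally decodable index codes,'' in \emph{Proc. IEEE ISIT}, 2018, arXiv:1801.03895.
\bibitem{TKCR} A.~Thomas, Kavitha~R., Chandramouli~A., and B.~S. Rajan, ``Optimal index coding with min-max probability of error over fading channels,'' arXiv:1410.6038.
\bibitem{KSCF} M.~Karmoose, L.~Song, M.~Cardone, and C.~Fragouli, ``Privacy in index coding: $k$-limited-access schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
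\bibitem{NKLD} L.~Natarajan, P.~Krishnan, V.~Lalitha, and H.~Dau, ``Locally decodable index codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020, arXiv:1910.08745.
\bibitem{JN} S.~K. Joy and L.~Natarajan, ``Index codes with minimum locality for three receiver unicast problems,'' arXiv:1904.04753, 2019.
\bibitem{UW} S.~Unal and A.~B. Wagner, ``A rate-distortion approach to index coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016, arXiv:1402.0258.
\bibitem{SU} E.~R. Scheinerman and D.~H. Ullman, \emph{Fractional Graph Theory}. Wiley, 1997.
\bibitem{Lov} L.~Lov\'asz, ``Normal hypergraphs and the perfect graph conjecture,'' \emph{Discrete Math.}, vol.~2, 1972.
\bibitem{Raz} A.~A. Razborov, ``Applications of matrix methods to the theory of lower bounds in computational complexity,'' \emph{Combinatorica}, vol.~10, 1990.
\bibitem{KM} R.~Koetter and M.~M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, 2003.
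\bibitem{MCJ} H.~Maleki, V.~R. Cadambe, and S.~A. Jafar, ``Index coding---an interference alignment perspective,'' arXiv:1205.1483.
\bibitem{RPRC} R.~Robere, T.~Pitassi, B.~Rossman, and S.~A. Cook, ``Exponential lower bounds for monotone span programs,'' in \emph{Proc. IEEE FOCS}, 2016.
\bibitem{PR} T.~Pitassi and R.~Robere, ``Strongly exponential lower bounds for monotone computation,'' in \emph{Proc. ACM STOC}, 2017.
\bibitem{She} A.~A. Sherstov, ``The pattern matrix method,'' \emph{SIAM J. Comput.}, vol.~40, 2011.
\bibitem{Gri} D.~Grigoriev, ``Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity,'' \emph{Theoret. Comput. Sci.}, vol.~259, 2001.
\bibitem{Sch} G.~Schoenebeck, ``Linear level Lasserre lower bounds for certain $k$-CSPs,'' in \emph{Proc. IEEE FOCS}, 2008.
\bibitem{FGLSS} U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra, and M.~Szegedy, ``Interactive proofs and the hardness of approximating cliques,'' \emph{J. ACM}, vol.~43, 1996.
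\end{thebibliography}

\end{document}
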